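# Parametric Markov Chains: Smoothed Complexity of PCTL Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a PCTL formula holds for some valuation of a parametric Markov chain is NP-complete already for one parameter. The hardness comes from nested probability operators. We ask whether it survives a small random change of the thresholds in the formula. Consider any chain with $k$ parameters and polynomial transition probabilities, and let $N$ be the size of chain and formula, with degrees in unary. Suppose that the thresholds other than 0 and 1 are drawn independently with densities at most $\phi$ and rounded to a sufficient number $O(k\log N+\log\phi)$ of bits. We show that the exact set of satisfying valuations is computable in expected time $N^{O(k^2)}\phi^k(\log 2\phi)^{O(k)}$, whatever the nesting depth. This is polynomial for each fixed $k$. The order $k^2$ of the exponent is optimal, unconditionally for the number of satisfaction sets and under the randomised exponential time hypothesis for the decision problem. The upper bound extends to expected accumulated weights if the weights are non-negative. With signed weights, or with one random threshold shared by all operators, the univariate problem stays NP-hard.

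## 1 Introduction

In a parametric Markov chain (pMC), the transition probabilities are polynomials in parameters $x_1,\dots,x_k$ [8, 15]. Given a formula of probabilistic computation tree logic (PCTL), one wants to describe the valuations under which it holds, or at least decide whether there is one.

Hutschenreiter, Baier and Klein [12] showed that for fixed $k$ the difficulty lies in nesting. Without nested probability operators, the problem is solvable in polynomial time by fraction-free Gaussian elimination and the theory of the reals. With nesting, it is NP-complete even for $k=1$. The exponent in their general time bound is proportional to $k$ times the number of operators.

In practice, the last digits of a threshold rarely carry meaning. A designer who requires recovery with probability at least $0.95$ would usually accept $0.9503$ as well. This suggests a question in the spirit of smoothed analysis [21]: *does nesting remain hard if an adversary chooses the chain and the formula, but the thresholds are then slightly perturbed?* We still require the exact answer for the perturbed formula, on the whole parameter space.

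**Contribution.** For every fixed $k$, independent perturbations make the problem solvable in expected polynomial time. We also determine the order of the exponent.

Section 3 contains the main tool. The valuations of a pMC of size $N$ can be partitioned into $N^{O(k^2)}(\delta^{-1}\log^2(2/\delta))^k$ classes, on each of which *all* of the exponentially many until-probabilities vary by at most $\delta$ (Theorem 2). The parameter space need not be compact, and transition probabilities may approach zero.

Section 4 gives an exact algorithm. For independent thresholds with densities at most $\phi$ and logarithmic precision, its expected running time is $N^{O(k^2)}\phi^k(\log 2\phi)^{O(k)}$ (Theorem 6). This includes expectation operators for non-negative accumulated weights. Since an arrangement of $N$ hypersurfaces of degree $N$ has only $N^{O(k)}$ cells, one might expect an exponent linear in $k$. However, half of the parameters can cancel the noise in $k/2$ thresholds, while each remaining parameter carries $k/2$ digits. This yields $N^{\Omega(k^2)}$ satisfaction sets for *every* choice of thresholds in $[1/4,3/4]$ (Theorem 8), and a corresponding time bound under the randomised exponential time hypothesis (Theorem 9). Finally, neither independence nor non-negativity can be dropped unless $\mathrm{NP}\subseteq\mathrm{ZPP}$ (Theorem 10).

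**Related work.** The closest work is [12] and its journal version [2], which treat the worst case. For an unbounded number of parameters, Junges et al. [14] prove that reachability with non-strict thresholds is complete for the existential theory of the reals. Region refinement methods [9, 19] classify most of the parameter space and leave a remainder undecided. We know of no earlier smoothed bound for PCTL on pMCs. The "smoothed model checking" of [6] is a statistical regression method, and [7] gives smoothed lower bounds for policy iteration.

An analogous effect is known for neural networks. Hanin and Rolnick [10] bound the expected number of activation regions of a ReLU network per unit volume, independently of its depth. They assume bounded gradient moments and a separate random bias for each neuron. In a pMC the gradients are unbounded, and one threshold serves all states. The first difference makes Section 3 necessary, and our lower bound exploits the second.

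Controlling Markov chains through relative changes of their transition probabilities is classical, see e.g. [16]. We combine this idea with $\varepsilon$-nets [11] and barycentric spanners [1]. Decoding an assignment from a parameter by nested operators goes back to the univariate hardness result of [12]. Our lower bounds add the cancellation of noise.

## 2 Preliminaries

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless $k$ is declared fixed, and $\log$ has base 2.

**Parametric Markov chain.** Following [12], an *augmented polynomial pMC* $\mathfrak M=(S,s_{\mathit{init}},E,\mathbf P,\mathfrak C)$ consists of a finite graph $(S,E)$, an initial state, a polynomial $p_e=\mathbf P(e)\in\mathbb Q[x_1,\dots,x_k]$ for each edge $e$, and a finite set $\mathfrak C$ of polynomial constraints. We simply say pMC, and assume $k\ge1$. States carry atomic propositions and rational weights $\mathit{wgt}(s)$. A *trap* is a state without outgoing edges. The pMC is *linear* if all degrees are at most 1.

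A valuation $\xi\in\mathbb R^k$ is *admissible* if it satisfies $\mathfrak C$, all $p_e(\xi)$ are positive, and the outgoing probabilities of each non-trap state sum to 1. Let $\chi$ be the conjunction of these conditions and $X$ the set it defines. Each $\xi\in X$ induces a Markov chain $\mathfrak M(\xi)$.

**Formulas and templates.** We use the grammar
$$\Phi::=\mathtt{true}\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid \mathbb P_{\bowtie c}(\bigcirc\Phi)\mid\mathbb P_{\bowtie c}(\Phi\,\mathsf U\,\Phi)\mid\mathbb E_{\bowtie\theta}(\oplus\Phi)$$
with $\bowtie\in\{<,\le,=,\ge,>\}$. PCTL is the fragment without $\mathbb E$, with its usual semantics. The operator $\mathbb E$ tests $\mathrm E_s(\oplus T)$, the expected total weight of the states visited strictly before the first state in $T$. This value is $\infty$ if $T$ is not reached almost surely. Weights are non-negative everywhere except in Theorem 10(b). As in [12], formulas are represented as DAGs.

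A probability operator with fixed threshold 0 or 1 is *qualitative*. Its satisfaction set depends only on the graph and on the satisfaction sets of its arguments. The other $\mathbb P$- and $\mathbb E$-nodes are *quantitative*. We number them $\Psi_1,\dots,\Psi_m$ so that subformulas come first.

A *template* is a formula in which $\Psi_j$ has a placeholder $c_j\in[0,1)$ for its threshold. For an $\mathbb E$-node we put $\theta_j=c_j/(1-c_j)$. It then compares $w/(1+w)$ with $c_j$, where $w$ is the expectation and the quotient is 1 for $w=\infty$.

The size $N\ge2$ is the encoding length of $\mathfrak M$ and the template, with rationals in binary and exponents in unary. In particular, $N$ bounds $k$, $m$, $|S|$, $|E|$, $|\mathfrak C|$ and all degrees.

**Random thresholds.** We use a discrete form of the bounded-density model [5]. For $\phi\ge1$, the thresholds are *$\phi$-smooth* if they are independent random multiples of $2^{-b}$ in $[0,1)$ such that
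$$\Pr[c_j\in I]\le\phi\,(|I|+2^{-b})\ \text{ for every interval } I,\qquad\text{and}\qquad 2^b\ge\phi N^{C_0k}.$$
Here $C_0$ is an absolute constant, fixed in the proof of Theorem 6. For example, one may draw $c_j$ uniformly from an interval of length $1/\phi$ and round it down to $b=\lceil\log\phi+C_0k\log N\rceil$ bits.

**Sign vectors.** Any $n$ real polynomials of degree at most $d$ in $k$ variables realise at most $(O(nd))^k$ sign vectors in $\{-,0,+\}^n$ [18, 22]. For integer coefficients of at most $\beta$ bits, the realised vectors can be listed in time $(2nd)^{O(k)}\beta^{O(1)}$ [4, Ch. 13]. In particular, emptiness of $X$ is decidable in time $N^{O(k)}$. We assume $X\neq\varnothing$.

**Forest formulas.** For $z\in\mathbb N^E$ write $p^z=\prod_e p_e^{z_e}$. We identify a set $F\subseteq E$ with its indicator vector. Let $U\subseteq S$ be such that every state of $U$ can reach $S\setminus U$. A *$U$-forest* is an acyclic edge set consisting of exactly one outgoing edge of each state in $U$. The *root* of $s$ is the state outside $U$ in which the forest path from $s$ ends.

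The following identities hold on $X$, for $s\in U$ [17, Theorem 1.2 and (1.7), (1.9)]. Here $\mathbf P_U$ is the transition matrix restricted to $U$.

- $g_U:=\det(I-\mathbf P_U)$ is positive and equals $\sum p^F$ over all $U$-forests $F$.
- The probability that the first state outside $U$ is $t$ equals $\sum p^F/g_U$ over the $U$-forests in which $s$ has root $t$.
- The expected number of visits to $t\in U$ before leaving $U$ equals $\sum p^F/g_U$ over the $(U\setminus\{t\})$-forests in which $s$ has root $t$.

## 3 Partitioning the parameter space

The *basic functions* of $\mathfrak M$ are the maps $X\to[0,1]$ given by $\Pr_s(\bigcirc T)$, by $\Pr_s(T'\,\mathsf U\,T)$, and by $w/(1+w)$ with $w=\mathrm E_s(\oplus T)$. Here $s\in S$ and $T,T'\subseteq S$ are arbitrary.

**Lemma 1.**
*(a) Every basic function is constant or has the form*
$$\frac{\sum_{F\in\mathcal A}\beta_F\,p^F}{\sum_{F\in\mathcal B}\beta_F\,p^F},\qquad \mathcal A\subseteq\mathcal B\subseteq2^E,\quad\mathcal B\ne\varnothing,\quad 2^{-N}\le\beta_F\le2^N.\tag{1}$$
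*(b) In time $N^{O(k)}$, a given basic function can be written as $f/g$ with $g>0$ on $X$, where $f$ and $g$ have degree at most $N^2$ and integer coefficients of $N^{O(1)}$ bits.*

*Proof.* For $\bigcirc T$ and a non-trap state $s$, let $\mathcal B$ consist of the singletons of edges leaving $s$, and $\mathcal A$ of those entering $T$. At a trap the function is 0.

For $T'\,\mathsf U\,T$, let $U$ be the set of states in $T'\setminus T$ that can reach $T$ through $T'$. The function is constant for $s\notin U$. For $s\in U$, the second forest formula gives (1).

For $\oplus T$, let $U$ be the set of states outside $T$ that reach $T$ almost surely. This set depends only on the graph, and its successors lie in $U\cup T$. The function is constant for $s\notin U$. For $s\in U$, the third forest formula gives $w=f/g_U$, where $f$ is a sum of terms $\mathit{wgt}(t)\,p^F$ with $F$ a $(U\setminus\{t\})$-forest. Then $w/(1+w)=f/(f+g_U)$. No edge set occurs twice in the denominator, because forests for different state sets differ. Dropping the terms of weight zero gives (1).

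Part (b) is immediate for $\bigcirc$. In the other cases we solve a linear system with matrix $I-\mathbf P_U$ by one-step fraction-free Gaussian elimination [3], which takes time $N^{O(k)}$ [12, Section 3]. The pivots are the minors $g_{U'}$ for subsets $U'\subseteq U$. They are positive on $X$ and hence non-zero polynomials. The output consists of the determinants in Cramer's rule, which satisfy the stated bounds once the denominators of the coefficients are cleared. ∎

**Theorem 2 (Simultaneous approximation of all basic functions).** *Let $\mathfrak M$ be a pMC of size at most $N$ with $k$ parameters and non-negative weights, and let $0<\delta\le1$. Then $X$ has a partition into at most*
$$N^{O(k^2)}\bigl(\delta^{-1}\log^2(2/\delta)\bigr)^k$$
*classes such that every basic function varies by at most $\delta$ on every class.*

A uniform grid does not achieve this. A state with a self-loop and exit probabilities $x$ and $y$ yields the function $x/(x+y)$, which takes every value in $(0,1)$ arbitrarily close to the origin. Nor can we afford to cut along level sets of all basic functions, since there are exponentially many.

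We work instead with the logarithms $\ell(\xi)=(\ln p_e(\xi))_{e\in E}$, so that $z\cdot\ell(\xi)=\ln p^z(\xi)$. By (1), what matters are the quantities $a\cdot\ell$ for $a\in\{-1,0,1\}^E$. Put $Z=\{0,\dots,4N\}^E$.

**Orders of magnitude.** Although $Z$ is exponentially large, the products $p^z$ have few orders of magnitude at any one valuation.

**Lemma 3.** *There is $J=N^{O(k)}$ such that, for each $\xi\in X$, the map $z\mapsto\lfloor z\cdot\ell(\xi)\rfloor$ takes at most $J$ values on $Z$.*

*Proof.* Each $p^z$ with $z\in Z$ is a product of at most $4N^2$ edge polynomials. Its degree is at most $4N^3$, so it has a coefficient vector of length at most $L=(4N^3+1)^k$.

Let $D\le2^N$ be the product of all denominators in the input. The absolute values of the coefficients of $Dp_e$ sum to at most $2^{2N}$. Hence $D^{4N^2}p^z$ has integer coefficients of absolute value at most $H=2^{8N^3}$.

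By Cramer's rule, any $z_0,\dots,z_L\in Z$ satisfy a non-trivial relation $\sum_i\mu_ip^{z_i}=0$ with integers $|\mu_i|\le(LH)^L$. Evaluate it at $\xi$. All $p^{z_i}(\xi)$ are positive, so at least two $\mu_i$ are non-zero. Among the values $p^{z_i}(\xi)$ with $\mu_i\neq0$, the largest is at most $L(LH)^L$ times the second largest. Thus two of the numbers $z_i\cdot\ell(\xi)$ differ by at most
$$R=\ln\bigl(L(LH)^L\bigr)=N^{O(k)}.$$
A maximal subset of $\{z\cdot\ell(\xi):z\in Z\}$ with pairwise distances greater than $R$ therefore has at most $L$ elements. The intervals of radius $R$ around these elements cover the whole set, so $J=\lceil L(2R+2)\rceil$ suffices. ∎

**A small set of products.** Which products have similar magnitude depends on $\xi$. Nevertheless, one small set of products can imitate every ratio $p^F/p^{F'}$ at any two valuations at once.

**Lemma 4.** *There is $Q\subseteq Z$ with $|Q|\le N^{O(k)}$ such that, for all $\xi,\xi'\in X$ and $a\in\{-1,0,1\}^E$, some $u,v\in Q$ satisfy*
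$$|(u-v-a)\cdot\ell(\xi)|<2\qquad\text{and}\qquad|(u-v-a)\cdot\ell(\xi')|<2 .$$

*Proof.* For a pair $(\xi,\xi')$, divide $Z$ into *blocks* according to the value of $(\lfloor z\cdot\ell(\xi)\rfloor,\lfloor z\cdot\ell(\xi')\rfloor)$. By Lemma 3 there are at most $J^2$ blocks. Call a block *heavy* if it has at least $|Z|/(4J^2)$ elements, and *light* otherwise. The light blocks together contain less than a quarter of $Z$.

Every block is the intersection of $Z$ with four half-spaces. Half-spaces of $\mathbb R^E$ have VC-dimension at most $N+1$, so they cut out at most $(|Z|+1)^{N+1}$ subsets of $Z$ by Sauer's lemma [20]. Over all pairs $(\xi,\xi')$, the number of distinct blocks is thus at most $B=2^{O(N^3)}$.

A sample of $\lceil4J^2(1+\ln B)\rceil$ independent uniform elements of $Z$ misses a given heavy block with probability less than $1/B$. Hence some set $Q$ of at most this size meets every heavy block of every pair.

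Now fix $\xi,\xi',a$ and choose $z\in Z$ uniformly. Each of the following events has probability less than $1/4$:

- $z$ lies in a light block;
- $z+a$ lies in a light block;
- $z+a\notin Z$, which has probability at most $|E|/(4N+1)$.

So for some $z$, both $z+a$ and $z$ lie in heavy blocks. Choose $u\in Q$ in the block of $z+a$, and $v\in Q$ in the block of $z$. At both valuations we have $|(u-z-a)\cdot\ell|<1$ and $|(v-z)\cdot\ell|<1$, and the claim follows. ∎

*Proof of Theorem 2.* Put $\eta=\delta/6$ and $M=\lceil3N+\ln(1/\eta)\rceil$.

*Step 1: a coarse partition.* Partition $X$ by the signs of the polynomials $p^u-\exp(j)\,p^v$, for $u,v\in Q$ and integers $|j|\le M+6$. The number of classes is at most
$$\bigl(O(|Q|^2MN^3)\bigr)^k=N^{O(k^2)}M^k.$$

Let $\langle t\rangle$ denote the point of $[-M-6,M+6]$ nearest to $t$. This map is 1-Lipschitz. On a class $C$, each function $\langle(u-v)\cdot\ell\rangle$ varies by at most 1. Lemma 4 therefore gives
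$$|\langle a\cdot\ell(\xi)\rangle-\langle a\cdot\ell(\xi')\rangle|\le5\qquad\text{for all }\xi,\xi'\in C,\ a\in\{-1,0,1\}^E.\tag{2}$$
Call $a$ *balanced* on $C$ if $|a\cdot\ell(\xi)|\le M$ for some $\xi\in C$. By (2), a balanced $a$ satisfies $|a\cdot\ell|\le M+5$ throughout $C$. An unbalanced $a$ satisfies either $a\cdot\ell>M$ throughout $C$ or $a\cdot\ell<-M$ throughout $C$, since $2M>5$.

*Step 2: refinement.* Among the vectors balanced on $C$, choose a basis $a_1,\dots,a_r$ of their span whose parallelepiped has maximal volume. Then $r\le N$. By Cramer's rule, every balanced vector is a combination of the $a_i$ with coefficients in $[-1,1]$.

Split $C$ by the signs of $a_i\cdot\ell-j\eta/N$, for all $i$ and all integers $|j|\le\lceil(M+5)N/\eta\rceil$. These are the signs of the polynomials $p^{a_i^+}-\exp(j\eta/N)\,p^{a_i^-}$, where $a_i^+$ and $a_i^-$ are the positive and negative parts of $a_i$. Their degree is at most $N^2$, so we obtain at most $(O(N^4M/\eta))^k$ pieces.

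On each piece, $a_i\cdot\ell$ varies by at most $\eta/N$. Hence $a\cdot\ell$ varies by at most $\eta$ for every balanced $a$. As $M=O(N\log(2/\delta))$, the total number of pieces is as claimed.

*Step 3: variation of basic functions.* Take a function of the form (1), and valuations $\xi,\xi'$ in the same piece. Let $G\in\mathcal B$ maximise $p^G(\xi)$. For $F\in\mathcal B$ put
$$\omega_F=\frac{\beta_F\,p^F(\xi)}{\beta_G\,p^G(\xi)},\qquad\omega'_F=\frac{\beta_F\,p^F(\xi')}{\beta_G\,p^G(\xi')} .$$
If $F-G$ is balanced, then $|\ln(\omega'_F/\omega_F)|\le\eta$, so $|\omega'_F-\omega_F|\le2\eta\,\omega_F$. Otherwise the choice of $G$ forces $(F-G)\cdot\ell<-M$ on all of $C$. In that case $\omega_F$ and $\omega'_F$ are both at most $2^{2N}\exp(-M)\le2^{-N}\eta$.

Let $A$ and $B$ be the sums of $\omega_F$ over $\mathcal A$ and $\mathcal B$, and define $A',B'$ likewise. Since $|\mathcal B|\le2^N$ and $B\ge\omega_G=1$,
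$$\sum_{F\in\mathcal B}|\omega'_F-\omega_F|\le2\eta B+\eta\le3\eta B.$$
Using $A'\le B'$, we conclude that
$$\Bigl|\frac{A'}{B'}-\frac AB\Bigr|\le\frac{|A'-A|}{B}+\frac{A'}{B'}\cdot\frac{|B'-B|}{B}\le6\eta=\delta.\qquad∎$$

## 4 Smoothed complexity of the model checking problem

We consider the three problems of [12]:

- **(All)** Describe the set $\{\xi\in X:\mathfrak M(\xi)\models\Phi\}$ by polynomial constraints.
- **(MC-E)** Decide whether this set is non-empty.
- **(MC-U)** Decide whether it equals $X$.

**Computing all satisfying valuations.** We modify the bottom-up procedure of [12] in two ways. We track the satisfaction sets of all operators jointly, and we generate only those sets that actually occur.

The *$j$-profile* of $\xi\in X$ is the tuple $\pi_j(\xi)$ of the satisfaction sets of $\Psi_1,\dots,\Psi_j$ in $\mathfrak M(\xi)$. The map $\pi_j$ depends only on the thresholds $c_1,\dots,c_j$.

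Boolean and qualitative operators can be evaluated without knowing $\xi$. A $(j{-}1)$-profile $\tau$ therefore determines the satisfaction sets of the arguments of $\Psi_j$. Consequently, it determines basic functions $F_{\tau,s}$, not depending on $c_j$, such that
$$s\models_{\mathfrak M(\xi)}\Psi_j\iff F_{\tau,s}(\xi)\bowtie_jc_j\qquad\text{whenever }\pi_{j-1}(\xi)=\tau.\tag{3}$$
Likewise, an $m$-profile $\tau$ determines the satisfaction set $T_\tau$ of $\Phi$.

> **Algorithm 1** (Enumeration of profiles)
>
> 1. Let $\Pi_0$ contain only the empty profile, with constraint $\gamma_{()}=\chi$.
> 2. For $j=1,\dots,m$, start with $\Pi_j=\varnothing$ and do the following for each $\tau\in\Pi_{j-1}$.
>    - Compute $F_{\tau,s}=f_s/g_s$ for all $s\in S$ by Lemma 1(b).
>    - List the joint sign vectors of the polynomials in $\gamma_\tau$ and the polynomials $f_s-c_jg_s$.
>    - For each listed vector that satisfies $\gamma_\tau$, let $T=\{s:f_s-c_jg_s\bowtie_j0\}$ and add $(\tau,T)$ to $\Pi_j$. Its constraint is the conjunction of $\gamma_\tau$, the tests $f_s-c_jg_s\bowtie_j0$ for $s\in T$, and their negations for $s\notin T$.
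> 3. Return the pairs $(\gamma_\tau,T_\tau)$ for $\tau\in\Pi_m$.

**Lemma 5.** *For all $b$-bit thresholds, Algorithm 1 solves (All), (MC-E) and (MC-U) in time $|\pi_m(X)|\cdot N^{O(k)}b^{O(1)}$. Moreover, there is $K=N^{O(k)}$, independent of the thresholds, such that every $(j{-}1)$-profile extends to at most $K$ $j$-profiles.*

*Proof.* By (3) and induction, $\Pi_j=\pi_j(X)$, and $\gamma_\tau$ defines exactly the admissible valuations with profile $\tau$. The answer to (All) is the disjunction of the $\gamma_\tau$ with $s_{\mathit{init}}\in T_\tau$. The two decision problems ask whether $s_{\mathit{init}}\in T_\tau$ holds for some, respectively all, $\tau\in\Pi_m$.

Treating one profile involves $O(N^2)$ polynomials of degree at most $N^2$, with coefficients of $N^{O(1)}+b$ bits. It thus takes time $N^{O(k)}b^{O(1)}$. Since $|\pi_j(X)|\le|\pi_m(X)|$, the time bound follows.

An extension of $\tau$ is determined by the signs of the $|S|$ polynomials $f_s-c_jg_s$. So we can take $K=(O(N^3))^k$. ∎

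**Upper bound for random thresholds.** Lemma 5 allows each operator to multiply the number of profiles by $K$. Within a class of Theorem 2, a random threshold makes the expected factor close to 1.

**Theorem 6 (Smoothed upper bound).** *Let $\mathfrak M$ be a pMC with $k$ parameters and non-negative weights, and let $\Phi$ be a template with $\phi$-smooth thresholds. Then the expected number of $m$-profiles is at most*
$$N^{O(k^2)}\bigl(\phi\log^2(2\phi)\bigr)^k .$$
*Algorithm 1 solves (All), (MC-E) and (MC-U) exactly, in expected time $N^{O(k^2)}(\phi\log^2(2\phi))^k\,b^{O(1)}$.*

*Proof.* Put $\delta=1/(2\phi N^2K)$. Choose $C_0$ such that $N^{C_0k}\ge2N^2K$, so that $2^{-b}\le\delta$. Then $c_j$ lies in a given interval of length $\delta$ with probability at most $2\phi\delta=1/(N^2K)$.

Take the partition of Theorem 2 for this $\delta$. It does not depend on the thresholds. Fix a class $C$ and let $n_j=|\pi_j(C)|$, so that $n_0=1$.

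Condition on $c_1,\dots,c_{j-1}$, which fixes the set $\pi_{j-1}(C)$, and let $\tau$ belong to this set. For each state $s$, the values of $F_{\tau,s}$ on $C$ lie in a closed interval $I_s$ of length $\delta$. These intervals do not depend on $c_j$. By independence, $c_j$ lies in their union with probability at most $1/(NK)$.

If $c_j$ avoids the union, every test in (3) has a constant outcome on $C$, and $\tau$ has exactly one extension in $\pi_j(C)$. Otherwise it has at most $K$ extensions. Summing over $\tau$ gives
$$\mathrm E[\,n_j\mid c_1,\dots,c_{j-1}\,]\le(1+1/N)\,n_{j-1}.$$
Hence $\mathrm E[n_m]\le(1+1/N)^N<3$. The expected size of $\pi_m(X)$ is therefore at most three times the number of classes. Substituting $\delta^{-1}=\phi N^{O(k)}$ in Theorem 2 gives the first claim, and Lemma 5 gives the second. ∎

The algorithm neither computes the partition nor needs to know $\phi$. One can also supply the noise deliberately. For fixed $k$, given any pMC, any PCTL formula and $0<\sigma<1$, one obtains in expected time polynomial in the input size and $1/\sigma$ the exact solution set of a formula whose thresholds differ from the given ones by at most $\sigma$.

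**Cancelling the noise.** All our lower bounds use one acyclic linear pMC. Let $r,h\ge1$ and $n\ge2$. The parameters are $x_1,\dots,x_r$ and $y_1,\dots,y_h$, and $\mathfrak C=\varnothing$. The formula will read $h$ base-$n$ digits of each $x_i$, while $y_j$ compensates for the threshold $c_j$.

There are two traps $\mathit{yes}$ and $\mathit{no}$. For $1\le i\le r$, $1\le j\le h$ and $1\le a<n$, there is a state $q_{i,j,a}$ labelled $\mathit{lev}_j$. State names also serve as atomic propositions. With $\alpha=y_j+\frac1{10}(x_i-an^{-j})$, the state $q_{i,j,a}$ moves

- to each $q_{i,j',a'}$ with $j'<j$ and $1\le a'<n$, with probability $\frac1{10}n^{-j'}$;
- to $\mathit{yes}$, with probability $\alpha-\frac1{10}(1-n^{1-j})$;
- to $\mathit{no}$, with probability $1-\alpha$.

These probabilities sum to 1. For $x_i\in[0,1]$ and $y_j\in[1/4,3/4]$, the last two are at least $3/20$, so all such valuations are admissible. Define
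$$\Theta_1=\mathit{yes},\qquad\Psi_j=\mathbb P_{\ge c_j}(\bigcirc\Theta_j),\qquad\Theta_{j+1}=\Theta_j\vee(\mathit{lev}_j\wedge\neg\Psi_j),\qquad\Theta=\Theta_{h+1}.$$
For an admissible valuation, let $d_{i,j}\in\{0,\dots,n-1\}$ be the number of $a$ with $q_{i,j,a}\models\Psi_j$.

**Lemma 7.**
*(a) For every admissible valuation, $q_{i,j,a}\models\Theta$ iff $a>d_{i,j}$.*

*(b) Let $D\in\{0,\dots,n-1\}^{r\times h}$. Suppose that $x_i=\sum_jD_{i,j}n^{-j}+n^{-h}/2$ for all $i$, and that $y_j\in[1/4,3/4]$ and $|y_j-c_j|<n^{-h}/20$ for all $j$. Then $d=D$.*

*Proof.* For $j'<j$, exactly $n-1-d_{i,j'}$ of the states $q_{i,j',a'}$ satisfy $\Theta_j$. Since $\sum_{j'<j}(n-1)n^{-j'}=1-n^{1-j}$, we get
$$\Pr\nolimits_{q_{i,j,a}}(\bigcirc\Theta_j)=y_j+\tfrac1{10}\Bigl(x_i-\sum_{j'<j}d_{i,j'}n^{-j'}-an^{-j}\Bigr).\tag{4}$$
This decreases in $a$. So $q_{i,j,a}\models\Psi_j$ iff $a\le d_{i,j}$, which proves (a).

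For (b), assume inductively that $d_{i,j'}=D_{i,j'}$ for $j'<j$. The bracket in (4) is then $(D_{i,j}-a)n^{-j}$ plus a number in $[n^{-h}/2,\;n^{-j}-n^{-h}/2]$. Hence (4) is at least $y_j+n^{-h}/20>c_j$ for $a\le D_{i,j}$, and at most $y_j-n^{-h}/20<c_j$ for $a>D_{i,j}$. Thus $d_{i,j}=D_{i,j}$. ∎

**Theorem 8 (Lower bounds on the number of satisfaction sets).** *The following hold for acyclic linear pMCs with $k$ parameters and PCTL templates.*

*(a) For each $k\ge2$, there are instances of arbitrarily large size $N$ in which the formula has $N^{\Omega(k^2)}$ distinct satisfaction sets, for every choice of thresholds in $[1/4,3/4]$.*

*(b) For all $k,h\ge1$ and $\phi=20\cdot2^h$, there is an instance of size $(2kh)^{O(1)}$ with $\phi$-smooth thresholds in which the formula always has at least $(\phi/20)^k$ distinct satisfaction sets.*

*Proof.* The construction has size $(rhn)^{O(1)}$. By Lemma 7(a), distinct arrays $d$ give distinct satisfaction sets of $\Theta$.

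For (a), take $r=h=\lfloor k/2\rfloor$ and $n\ge k$, adding an unused parameter if $k$ is odd. Then $N\le n^{O(1)}$. Choosing $y_j=c_j$ in Lemma 7(b) realises all $n^{r^2}$ arrays.

For (b), take $r=k$ and $n=2$, and replace every $y_j$ by the constant $1/2$. Draw each $c_j$ uniformly from the interval of length $1/\phi$ centred at $1/2$. After rounding we still have $|c_j-1/2|<2^{-h}/20$, so all $2^{kh}$ arrays occur. ∎

Thus, in the bound on profiles in Theorem 6, the order $k^2$ of the exponent of $N$ and the exponent $k$ of $\phi$ are both optimal.

**Hardness of (MC-E).** Let $n$ be a power of two. Take a 3-CNF formula with $\nu\le rh\log n$ variables and $t\ge1$ non-empty clauses. Distribute the variables over the positions $(i,j)$, at most $\log n$ per position. A digit at a position then assigns values to its variables, and an array $d$ encodes a full assignment.

Write $q_{i,j,0}=\mathit{no}$ and $q_{i,j,n}=\mathit{yes}$. Lemma 7(a) also holds for these two values of $a$. Add the following states:

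- for $0\le a<n$, a state $v_{i,j,a}$ that moves to $q_{i,j,a}$ and to $q_{i,j,a+1}$ with probability $1/2$ each;
- for each clause, a state that moves uniformly to those $v_{i,j,a}$ for which digit $a$ at position $(i,j)$ makes a literal of the clause true;
- an initial state that moves uniformly to the clause states.

By Lemma 7(a), $v_{i,j,a}$ has both a successor satisfying $\Theta$ and one violating it iff $a=d_{i,j}$. Therefore
$$\Phi=\mathbb P_{=1}\Bigl(\bigcirc\,\mathbb P_{>0}\bigl(\bigcirc(\mathbb P_{>0}(\bigcirc\Theta)\wedge\mathbb P_{>0}(\bigcirc\neg\Theta))\bigr)\Bigr)\tag{5}$$
holds in the initial state iff $d$ encodes a satisfying assignment. Whenever all arrays $d$ occur, (MC-E) is thus equivalent to satisfiability of the CNF formula. The instance has size at most $(rhnt)^{C_1}$ for an absolute constant $C_1$, and can be built in time polynomial in this bound.

The randomised version of the exponential time hypothesis (ETH) [13] asserts that, for some $\kappa>0$, no randomised algorithm decides 3-SAT on $\nu$ variables in expected time $O(2^{\kappa\nu})$.

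**Theorem 9 (Conditional lower bound for (MC-E)).** *Assume the randomised ETH. Draw the thresholds independently and uniformly from $[1/4,3/4)$ and round them down to $b=\lceil1+C_0k\log N\rceil$ bits. There is $\varepsilon>0$ such that, for every sufficiently large fixed $k$, no algorithm solves (MC-E) for PCTL on acyclic linear pMCs with $k$ parameters in expected time $O(N^{\varepsilon k^2})$.*

*Proof.* Given a 3-CNF formula with $\nu$ variables and $t=O(\nu^3)$ clauses, take $r=h=\lfloor k/2\rfloor$ and $n=2^{\lceil\nu/r^2\rceil}$. For fixed $k$ we have $N\le\mathrm{poly}(\nu)\,2^{C_1\nu/r^2}$.

Build the instance (5), sample the thresholds, and run the supposed algorithm. For every outcome of the sampling, all arrays occur, by Lemma 7(b) with $y_j=c_j$. So the answer always decides satisfiability. Since $k\le3r$, the expected total time is at most
$$\mathrm{poly}(\nu)\bigl(2^{O(\nu/r^2)}+2^{9C_1\varepsilon\nu}\bigr),$$
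where the constant in the first exponent is absolute. For $\varepsilon<\kappa/(9C_1)$ and large $k$, this contradicts the hypothesis. ∎

**Shared noise and signed weights.** Finally, two assumptions of Theorem 6 are needed even in the univariate case.

**Theorem 10 (NP-hardness without independence or non-negativity).** *In each of the following settings, there is a polynomial-time reduction from 3-SAT to (MC-E) on acyclic linear pMCs with one parameter that is correct for all the indicated thresholds simultaneously.*

*(a) PCTL templates, with $c_1=\dots=c_m\in[1/4,3/4]$.*

*(b) Signed weights and templates whose quantitative operators are all expectation operators, with arbitrary $\theta_1,\dots,\theta_m\in[0,1]$.*

*Proof.* We use the instance (5) with $r=1$, $n=2$ and $h=\nu$, and write $q_j=q_{1,j,1}$.

(a) Identify all $y_j$ with one parameter $y$. The transition probabilities then depend only on $y+x_1/10$, which we take as the single parameter. Lemma 7(a) is unaffected. Setting $y$ to the common threshold in Lemma 7(b) shows that all arrays occur.

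(b) Replace every $y_j$ by $1/2$, and put $W=2^{h+5}$. Add copies $q'_1,\dots,q'_h,\mathit{yes}'$, each moving to its original with probability 1. Redirect every edge from a state $q_j$ to a state $q_i$ or to $\mathit{yes}$ into the corresponding copy. Give weight $-W/2$ to each $q_j$, weight $W$ to each copy, and weight 0 to all other states. Replace $\Psi_j$ by $\mathbb E_{\ge\theta_j}(\oplus\Gamma_j)$, where
$$\Gamma_j=\mathit{yes}\vee\mathit{no}\vee\bigvee_{i<j}\Bigl(q_i\vee\bigl(q'_i\wedge\mathbb P_{>0}(\bigcirc\Psi_i)\bigr)\Bigr).$$
A path from $q_j$ reaches $\Gamma_j$ within two steps. It first collects $-W/2$. It collects a further $W$ exactly if it moves to $\mathit{yes}'$ or to some $q'_i$ with $q_i\not\models\Psi_i$.

Compare this with the original instance for the thresholds $c_j=1/2+\theta_j/W$. Suppose that the old and the new $\Psi_i$ agree at $q_i$ for all $i<j$. Then the expectation at $q_j$ is $W(\rho-1/2)$, where $\rho$ is the probability (4). It is at least $\theta_j$ iff $\rho\ge c_j$, so the two versions of $\Psi_j$ agree at $q_j$.

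By induction, (5) has the same truth value in both instances. Since $|c_j-1/2|\le2^{-h}/32<2^{-h}/20$, all arrays occur by Lemma 7(b). ∎

In either setting, an algorithm with expected polynomial running time under an efficiently samplable distribution on the indicated thresholds would give $\mathrm{NP}\subseteq\mathrm{ZPP}$.

## 5 Conclusion

For a fixed number of parameters, independent noise of inverse-polynomial size in the thresholds makes exact PCTL parameter synthesis polynomial in expectation, at any nesting depth. Nesting still has a cost: the exponent is $O(k)$ without it, and $\Theta(k^2)$ with it. For the decision problem, the lower bound assumes the randomised ETH.

We have not matched the constants in these exponents, and we have not implemented Algorithm 1. The comparison operators of [12] have no threshold, so their hardness is unaffected by our perturbation. Mean payoffs, parametric weights, and the model in which only the chain is perturbed remain open.
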